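# Assigning tasks to agents in two time slots: a complexity classification of parity-closed graph classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling as many two-agent tasks as possible in two time slots is the maximum 2-edge-colorable subgraph problem. We determine its complexity on every graph class closed under taking subgraphs and undoing subdivisions that preserve the parity of cycles. This covers all minor-closed, topological-minor-closed and odd-minor-closed classes. There are four cases. In the first, the problem is polynomial. In the other three it is NP-hard, and under the Exponential Time Hypothesis its optimal running time is $2^{\Theta(\sqrt n)}$, $2^{\Theta(n)}$ and $2^{\Theta(n)}$, respectively. The second and third cases admit an efficient approximation scheme, while the fourth admits no approximation scheme unless P = NP. It follows that a computable parameter that is monotone under these operations either bounds the treewidth of the non-bipartite blocks, and then the problem is fixed-parameter tractable, or makes the problem paraNP-hard. We also answer a question of Aloisio and Mkrtchyan: the problem is NP-hard when the vertex cover number equals the matching number, even on planar subcubic graphs that become bipartite after deleting one edge.

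## 1. Introduction

Suppose that each task needs two specified agents, that an agent performs one task at a time, and that there are $k$ time slots. Agents and tasks form the vertices and edges of a graph. A schedule executing as many tasks as possible is a maximum $k$-edge-colorable subgraph.

Aloisio and Mkrtchyan [1] studied which graph parameters make the case $k=2$ tractable. They examined many parameters individually, and asked about the difference between the vertex cover number $\tau$ and the matching number $\nu$. This difference is zero on bipartite graphs, where the problem reduces to network flows. Most of their positive results rest instead on bounded treewidth. So behind their question lies a broader one: how far can these two sources of tractability be extended and combined?

We answer this for $k=2$, for all classes and parameters that respect a natural parity-preserving containment relation. The two sources can be combined at cut vertices. They cannot be extended further, because a single edge added to a planar bipartite graph already causes NP-hardness. For the hard classes we also determine the order of the exponent in the running time, assuming the Exponential Time Hypothesis (ETH), and whether there is an approximation scheme, assuming P ≠ NP.

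Section 2 gives the definitions and states the results. Section 3 discusses related work, and Section 4 collects auxiliary results. Section 5 contains the hardness construction. Section 6 presents the algorithms and completes the classification. Section 7 treats two related problems, and Section 8 lists open questions.

## 2. Problem definition and main results

Graphs are finite and simple unless stated otherwise, and $n$ denotes the number of vertices. A graph is *subcubic* if its maximum degree is at most three. A *block* is a maximal 2-connected subgraph or a bridge. We write $\nu_k(G)$ for the maximum number of edges in a $k$-edge-colorable subgraph of $G$.

**Problem 1.** Given a graph $G$, find a 2-edge-colorable subgraph with $\nu_2(G)$ edges.

A graph is 2-edge-colorable exactly when it has maximum degree at most two and no odd cycle.

**Definition 1.** We write $H\preceq G$ if some subgraph of $G$ is a subdivision of $H$ in which the length of every cycle has the same parity as the length of the corresponding cycle of $H$. A class $\mathcal G$ is *parity-closed* if $H\preceq G\in\mathcal G$ implies $H\in\mathcal G$. A parameter $p$ is *parity-monotone* if $H\preceq G$ implies $p(H)\le p(G)$.

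Classes closed under minors, topological minors or odd minors are parity-closed (see Lemma 1). Parity-monotone parameters include treewidth, $\nu$, $\tau$, the dimension of the cycle space, the maximum degree, the genus and the odd cycle transversal number.

The classification depends on three classes $\mathcal P\subset\mathcal N\subset\mathcal S$:

- $\mathcal S$ consists of all subcubic graphs;
- $\mathcal N$ consists of the subcubic graphs that become bipartite after deleting at most one edge;
- $\mathcal P$ consists of the planar graphs in $\mathcal N$.

An *efficient approximation scheme* (EPTAS) finds a solution with at least $(1-\varepsilon)\nu_2(G)$ edges in time $f(\varepsilon)n^c$. Here $f$ and $c$ may depend on the class, as may the hidden constants below.

**Theorem 1.** *For every parity-closed class $\mathcal G$, the complexity of Problem 1 on $\mathcal G$ is given by Table 1.*

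**Table 1.** The classification. The time bounds match because $\nu_2\le n$.

| Case | Condition | Complexity | Solvable in time | Excluded under ETH | Approximation |
|---|---|---|---|---|---|
| I | $\mathcal P\not\subseteq\mathcal G$ | polynomial | $n^{O(1)}$ | | exact |
| II | $\mathcal P\subseteq\mathcal G$, $\mathcal N\not\subseteq\mathcal G$ | NP-hard | $2^{O(\sqrt{\nu_2})}n^{O(1)}$ | $2^{o(\sqrt n)}$ | EPTAS |
| III | $\mathcal N\subseteq\mathcal G$, $\mathcal S\not\subseteq\mathcal G$ | NP-hard | $2^{O(\nu_2)}n^{O(1)}$ | $2^{o(n)}$ | EPTAS |
| IV | $\mathcal S\subseteq\mathcal G$ | NP-hard | $2^{O(\nu_2)}n^{O(1)}$ | $2^{o(n)}$ | no PTAS unless P = NP |

For example, bipartite graphs fall in Case I and graphs of bounded genus in Case II. Graphs without $t$ disjoint odd cycles, for fixed $t\ge2$, fall in Case III.

Let $\operatorname{otw}(G)$ be the largest treewidth of a non-bipartite block of $G$, or $0$ if $G$ is bipartite. This parameter is parity-monotone.

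**Theorem 2.** *Problem 1 is solvable in time $2^{O(\operatorname{otw}(G))}n^{O(1)}$. For every computable parity-monotone parameter $p$, one of the following holds.*

1. *We have $\operatorname{otw}\le f(p)$ for a computable function $f$, and Problem 1 is fixed-parameter tractable (FPT) with respect to $p$.*
2. *Problem 1 is paraNP-hard with respect to $p$, that is, NP-hard when $p$ is bounded by some constant.*

The parameter $\tau-\nu$ is not parity-monotone, so we treat Question 1 of [1] separately. Its answer is negative unless P = NP.

**Theorem 3.** *For every fixed $k\ge2$, computing $\nu_k$ is NP-hard on graphs with $\tau=\nu$ that become bipartite after deleting one edge. For $k=2$ the graphs can also be taken planar and subcubic.*

## 3. Motivation and related work

Problem 1 is NP-hard on cubic graphs by Holyer's theorem [15]. Feige, Ofek and Wieder [8] proved APX-hardness, and Kosowski [18] gave a $5/6$-approximation. Further parameterizations and kernels appear in [2, 14]. Hörsch et al. [16] proved NP-completeness for several 2-factor problems with parity constraints.

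The closest hardness result is due to Mkrtchyan [20]. He showed that Problem 1 becomes NP-hard on bipartite subcubic graphs when colors may be forbidden at vertices. His reduction constrains an unbounded number of vertices, and Holyer's uses an unbounded number of disjoint odd cycles. In our reduction, one possible odd cycle has to test all the clauses. The way this cycle crosses a variable gadget follows the idea of the exclusive-or gadget of Garey, Johnson and Tarjan [11].

**Work on odd minors.** Gollin and Wiederrecht [13] introduced bipartite-blind treewidth, which is bounded on the same classes as $\operatorname{otw}$. They proved a grid theorem for it and used it for independent sets and maximum cuts. The planar half of our Lemma 7 is a version of their grid theorem, and our dynamic program over blocks follows their general scheme. Approximation algorithms for other problems on odd-minor-free graphs are due to Demaine, Hajiaghayi and Kawarabayashi [5] and to Tazari [22]. Like them, we separate bipartite pieces from minor-free pieces. For maximum independent set, an exact tractability threshold among odd-minor-closed classes is conjectured in [9].

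## 4. Some auxiliary results

A *model* of $H$ in $G$ consists of disjoint trees $T_v$, for $v\in V(H)$, and a connecting edge between $T_u$ and $T_v$ for each $uv\in E(H)$. The model is *bipartite* if the union of its trees and connecting edges is bipartite. It is *odd* if its vertices can be 2-colored so that the tree edges are bichromatic and the connecting edges are monochromatic. In the latter case $H$ is an *odd minor* of $G$. The next two lemmas are standard.

**Lemma 1.** *If $H\preceq G$, then $H$ is an odd minor of $G$. The converse holds if $H$ is subcubic.*

*Proof.* Suppose $H\preceq G$. The edges of $H$ replaced by paths of even length meet every cycle in an even number of edges, so they form a cut. Color $V(H)$ by the sides of this cut. The coloring extends to the subdivision with exactly one monochromatic edge on each path. This gives an odd model.

Conversely, a model of a subcubic graph $H$ contains a subdivision of $H$ with exactly one connecting edge on each path. Every cycle has an even number of bichromatic edges. So if the model is odd, the subdivision preserves parities. ∎

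**Lemma 2.** *For every $r$ there is $h$ such that every graph with a $K_h$ minor has a bipartite model of $K_r$.*

*Proof.* Choose independently a random proper 2-coloring of each tree in a model of $K_h$. For some choice, at least half of the connecting edges are bichromatic. The bichromatic edges then form a bipartite graph with a minor of average degree at least $(h-1)/2$. For large $h$, this graph has a $K_r$ minor by Mader's theorem [19]. ∎

We use the following published results.

**Theorem 4.**

(a) ([21, 23]; see [13, Corollary 2.10].) *For every planar subcubic graph $W$ there is a number $w$, computable from $W$, such that every graph of treewidth greater than $w$ contains a subdivision of $W$ that is bipartite.*

(b) ([13, Lemma 4.1].) *Let $W$ be a 2-connected bipartite subgraph of a 2-connected non-bipartite graph. Then there is a path $P$ meeting $W$ exactly in its two ends such that $W\cup P$ is not bipartite.*

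(c) ([3].) *A $K_h$-minor-free graph has treewidth at most $h^{3/2}\sqrt n$. For every $\delta>0$ one can find, in time $f(h,\delta)n^{O(1)}$, at most $\delta n$ vertices whose deletion leaves components of order bounded in terms of $h$ and $\delta$.*

(d) ([12].) *Suppose $G$ has a bipartite model of $K_{12\ell}$ and no odd $K_\ell$ minor. Then there are a set $Z$ of fewer than $8\ell$ vertices and a bipartite block of $G-Z$ that meets every tree of the model disjoint from $Z$.*

The next lemma is a crown reduction, similar to one in [14].

**Lemma 3.** *In polynomial time one can find an induced subgraph $G'$ of $G$ with at most $6\nu_2(G)$ vertices and $\nu_2(G')=\nu_2(G)$.*

*Proof.* Let $C$ be the vertex set of a maximum matching, and let $I=V(G)\setminus C$. The set $I$ is independent. Take a largest set $S$ of edges between $C$ and $I$ having degree at most two on $C$ and at most one on $I$. Let $I'\subseteq I$ be the set covered by $S$, and put $G'=G[C\cup I']$. Then $G'$ has at most $3|C|=6\nu(G)\le 6\nu_2(G)$ vertices.

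Orient the edges of $S$ towards $I$, and the other edges between $C$ and $I$ towards $C$. Let $C_0\subseteq C$ and $I_0\subseteq I$ be the vertices reachable from $I\setminus I'$. All neighbors of $I_0$ lie in $C_0$. Since $S$ cannot be augmented, each vertex of $C_0$ has two edges in $S$, and these lead to $I_0$.

In an optimal solution, replace the at most $2|C_0|$ edges incident with $C_0$ by these $2|C_0|$ edges of $S$. They form separate components, each a path with two edges. The result is an optimal solution inside $G'$. ∎

**Lemma 4.** *Let $k\ge2$ and let $A$ be a vertex cover of $G$. Let $M$ be a matching each of whose edges has exactly one end in $A$. For each of the $q$ vertices $a\in A$ not covered by $M$, add a new neighbor $b$ and $k$ new paths $bc_id_i$. The resulting graph $G'$ satisfies $\tau(G')=\nu(G')$ and $\nu_k(G')=\nu_k(G)+2kq$.*

*Proof.* The set $A$ together with all vertices $c_i$ is a vertex cover. The matching $M$ together with all edges $ab$ and $c_id_i$ is a matching of the same size.

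A solution uses at most $k$ edges at $b$ and at most $k$ edges $c_id_i$ from each added tree. Conversely, the $2k$ edges of the paths $bc_id_i$ can be added to any solution of $G$. ∎

## 5. Hardness one edge away from bipartite graphs

Let $\varphi$ be a formula with $m$ clauses of three literals each, in which every variable occurs. We call the $3m$ occurrences of literals *columns*, and number them so that clause $j$ has columns $3j-2,3j-1,3j$.

We first build a cubic multigraph. It consists of one even cycle for each variable, called a *ring*, and a perfect matching whose edges are called *wires*. There are two layouts. In the *planar layout* every ring meets every column. In the *sparse layout* the ring of $x_i$ meets only the columns whose literal is $x_i$ or $\bar x_i$.

**Rings.** For a variable $x_i$, form a word over $\{R,P\}$ by writing one six-letter *cell* for each column that its ring meets, in order. The cells are given in Table 2, whose last two columns are explained below.

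**Table 2.** The cells in the ring of $x_i$.

| Literal of the column | Cell | $x_i$ false | $x_i$ true |
|---|---|---|---|
| $x_i$ | $RRPPRR$ | reflects | conducts |
| $\bar x_i$ | $RPPRRR$ | conducts | reflects |
| any other | $RPRPRR$ | conducts | conducts |

If the word has length $L$, the ring is the cycle $t_1t_2\cdots t_Lb_L\cdots b_2b_1t_1$. For each position $p$ with letter $R$, add the wire $t_pb_p$. If a cell has letter $P$ at positions $p<q$, its four *terminals* are $t_p$ (top left), $t_q$ (top right), $b_p$ (bottom left) and $b_q$ (bottom right).

A ring has exactly two perfect matchings.

- The *false* matching consists of $t_pt_{p+1}$ and $b_pb_{p+1}$ for all odd $p$.
- The *true* matching consists of $t_pt_{p+1}$ and $b_pb_{p+1}$ for all even $p<L$, together with $t_1b_1$ and $t_Lb_L$.

Given a truth assignment, consider the graph formed by the corresponding matchings and all the wires. A piece with four terminals *conducts* if, inside the piece, this graph has a path joining the two left terminals and a path joining the two right terminals. The piece *reflects* if instead such paths join the two top terminals and the two bottom terminals.

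If the matching pairs a position $p$ labeled $P$ with a position $q$ labeled $R$, we get the path $t_pt_qb_qb_p$. If it pairs the two positions labeled $P$, the cell reflects. This verifies Table 2.

**Columns.** Order the cells of a column by the indices of their variables. Add wires from the bottom left and bottom right terminals of each cell to the top left and top right terminals, respectively, of the next cell. The four unused terminals are the terminals of the column. A column conducts if its literal is true, and reflects otherwise.

**Clauses.** For each two consecutive columns of a clause, add a wire from the top right terminal of the first to the top left terminal of the second. Do the same at the bottom. The four unused terminals are the terminals of the clause. For clause $j$, denote the top ones by $L_j^+,R_j^+$ and the bottom ones by $L_j^-,R_j^-$.

**Lemma 5.** *A clause conducts if it is satisfied, and reflects otherwise.*

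*Proof.* Follow the path from $L_j^+$. A reflecting column takes it to the top right terminal of that column, and a wire leads on to the next column. If all three columns reflect, the path reaches $R_j^+$, and the same happens at the bottom.

Otherwise the path descends along the left side of the first conducting column. It then returns along the bottom, through the preceding reflecting columns, to $L_j^-$. Symmetrically, the path from $R_j^+$ reaches $R_j^-$ through the last conducting column. ∎

**Closing the terminals.** We use one of two closures. Each marks some wires as *odd* and some as *cut*.

- *Series closure.* Let $\sigma(j)$ be $-$ for odd $j$ and $+$ for even $j$. For $j<m$, add the wires $R_j^{\sigma(j)}L_{j+1}^{\sigma(j)}$ and $L_j^{\sigma(j)}R_{j+1}^{\sigma(j)}$. Add the odd wire $L_1^+R_1^+$ and the cut wire $L_m^{\sigma(m)}R_m^{\sigma(m)}$.
- *Separate closure.* For every $j$, add the odd wire $L_j^+R_j^+$ and the cut wire $L_j^-R_j^-$.

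In the series closure, follow the two paths leaving the odd wire. By Lemma 5 they pass together through the clauses in order. They join at the first unsatisfied clause, or reach the ends of the cut wire if there is none. Thus

$$\text{the odd wire and the cut wire lie on one cycle}\iff\text{the assignment satisfies }\varphi. \tag{1}$$

The planar layout with the series closure is planar. Draw the rings as horizontal rectangles, one below another, with the wires $t_pb_p$ inside them. The wires between consecutive rings preserve the left-to-right order. The remaining wires form nested or disjoint arcs above the first ring and below the last ring.

**The graph $G$.** Fix a proper 2-coloring of the vertices of each ring, and replace the wires as follows.

- An unmarked wire becomes a path of length two if its ends have the same color, and of length three otherwise.
- An odd wire becomes a path of length three if its ends have the same color, and of length two otherwise.
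- A cut wire becomes two pendant edges, one at each of its ends.

The resulting graph $G$ is simple and subcubic. The coloring extends to $G$ with exactly one monochromatic edge on each odd wire and no others. So a cycle of $G$ is odd exactly when it traverses an odd number of odd wires. With the series closure, $G\in\mathcal N$. Let $N=|V(G)|$. Then $N=O(m^2)$ in the planar layout and $N\le72m$ in the sparse layout.

For $F\subseteq E(G)$ of maximum degree at most two, call a vertex $v$ *short* if $d_F(v)<\min\{2,d_G(v)\}$.

**Lemma 6.** *Let $q$ be the number of cut wires. If $|F|=N-q-d$, then $d\ge0$ and at most $2d$ vertices are short. The sets $F$ with $d=0$ are exactly those consisting of all edges obtained from wires and one perfect matching of each ring.*

*Proof.* The graph has $2q$ leaves, so $\sum_v\min\{2,d_G(v)\}=2(N-q)$. This gives the first statement. Every edge obtained from a wire has an end of degree at most two, so it belongs to $F$ if no vertex is short. Each ring vertex then has exactly one ring edge in $F$. The converse is immediate. ∎

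**Theorem 5.**

(a) *Problem 1 is NP-hard on $\mathcal P$, even when $\tau=\nu$. Under ETH it has no $2^{o(\sqrt n)}$ algorithm on $\mathcal P$.*

(b) *Under ETH it has no $2^{o(n)}$ algorithm on $\mathcal N$.*

(c) *It has no PTAS on $\mathcal S$ unless P = NP.*

*Proof.* Use the series closure. By Lemma 6, the sets of $N-1$ edges with maximum degree two correspond to truth assignments. Such a set contains an odd cycle exactly when the odd wire lies on a cycle of the set. By (1), this happens exactly when the assignment does not satisfy $\varphi$. Hence

$$\nu_2(G)=N-1\iff\varphi\text{ is satisfiable}.$$

Under ETH, 3-SAT has no $2^{o(m)}$ algorithm [17]. So the planar layout gives (a) without the condition $\tau=\nu$, and the sparse layout gives (b).

To obtain $\tau=\nu$, let $A$ be the color class containing both ends of the monochromatic edge. It is a vertex cover. Apply Lemma 4, with $M$ the union of the false matchings. The added trees are subcubic and are attached at vertices of degree at most two. The new graph therefore remains in $\mathcal P$.

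For (c), assume that every variable occurs in at most five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least $\gamma m$ clauses [7]. Use the sparse layout and the separate closure. If $\varphi$ is satisfiable, then $\nu_2(G)=N-m$ by Lemmas 5 and 6.

Conversely, let $F$ be 2-edge-colorable with $N-m-d$ edges. Say that a short ring vertex *spoils* the variable of its ring. A short vertex created from a wire spoils the variables of the rings containing the ends of that wire. At most $4d$ variables are spoiled.

For an unspoiled variable, $F$ contains all edges obtained from wires incident with its ring. It therefore meets the ring in a perfect matching, which defines a truth value. Assign the spoiled variables arbitrarily. A clause with no spoiled variable is satisfied, since otherwise it would reflect and its odd wire would lie on an odd cycle of $F$. So at most $20d$ clauses are false.

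In the negative case we get $\nu_2(G)\le N-m-\gamma m/20$. As $N\le72m$, this is a constant-factor gap. ∎

## 6. Algorithms and the classification

### 6.1. Dynamic programming over the blocks

**Theorem 6.** *Given nonnegative integer edge weights, a 2-edge-colorable subgraph of maximum weight can be found in time $2^{O(\operatorname{otw}(G))}$ times a polynomial in the input size.*

*Proof.* Assume that $G$ is connected, and root it at a vertex. The *top* of a block is its vertex closest to the root. Let $G_v$ consist of $v$, the blocks with top $v$, and all blocks below them. For a block $B$ with top $r$, let $G_B$ be the union of $B$ and the graphs $G_v$ for $v\in V(B)\setminus\{r\}$.

For $d\in\{0,1,2\}$, let $g_v(d)$ be the optimum in $G_v$ subject to $v$ having degree at most $d$. Define $g_B(d)$ in the same way for $G_B$ and $r$. We compute these values from the leaves upwards. The function $g_v$ is obtained by distributing at most $d$ units of degree among the blocks with top $v$.

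Every cycle lies in a single block. So, writing $w$ for the weight,

$$g_B(d)=\max_F\Big(w(F)+\sum_{v\in V(B)\setminus\{r\}}g_v\big(2-d_F(v)\big)\Big),\tag{2}$$

where $F$ ranges over the 2-edge-colorable subsets of $E(B)$ with $d_F(r)\le d$.

Suppose that $B$ is not bipartite. Compute a tree decomposition of $B$ of width $O(\operatorname{otw}(G))$, which is possible within the stated time [4]. Run the usual dynamic program, recording for each bag vertex the subset of $\{1,2\}$ used on its edges. When $v\ne r$ is forgotten with color set $A$, add $g_v(2-|A|)$. When $r$ is forgotten, require $|A|\le d$. This evaluates (2).

Suppose that $B$ is bipartite. Then the only constraints on $F$ are degree bounds. At each $v\ne r$, add a pendant edge of weight $g_v(1)-g_v(0)$ and a loop of weight $g_v(2)-g_v(0)$. A loop contributes two to the degree. Since $g_v$ is nondecreasing, the best use of $c\in\{0,1,2\}$ remaining units of degree at $v$ gains exactly $g_v(c)-g_v(0)$. Hence (2) equals $\sum_{v\ne r}g_v(0)$ plus the maximum weight of a subgraph of the enlarged multigraph with degree at most $d$ at $r$ and at most two elsewhere.

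This last problem reduces to maximum weight matching, which is polynomial [6]. Replace each vertex by as many copies as its degree bound. Replace each edge or loop $uv$ by two adjacent new vertices, joined to all copies of $u$ and of $v$, respectively. Give all these edges weight $w(uv)$. In an optimal matching this gadget contributes $2w(uv)$ if both new vertices are matched to copies, which corresponds to selecting $uv$, and $w(uv)$ otherwise.

The optimum is $g_v(2)$ at the root, and an optimal subgraph is recovered by backtracking. ∎

**Remark 1.** One version of [20] states that the edge-weighted problem is NP-hard on bipartite graphs. With weights independent of the colors, it is a weighted 2-matching problem there, and is therefore polynomial.

### 6.2. Excluding a graph of $\mathcal P$ or $\mathcal N$

**Lemma 7.** *For every $H\in\mathcal N$ there is $h$ such that no non-bipartite block of a graph $G$ with $H\not\preceq G$ has a $K_h$ minor. If $H\in\mathcal P$, then also $\operatorname{otw}(G)\le w$ for a number $w$ computable from $H$.*

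*Proof.* Choose a 2-connected subcubic graph $H_1$ containing a subdivision of $H$. If $H$ is planar, take a large wall, which is planar. Otherwise, take a large complete graph with its vertices expanded into cycles.

If $H$ is not bipartite, let $e$ be an edge such that $H-e$ is bipartite. The odd cycles of $H$ are exactly the cycles through $e$. Let $uv$ be an edge of $H_1$ on the path replacing $e$. If $H$ is bipartite, let $uv$ be any edge of $H_1$.

Construct $W$ from a 6-cycle by replacing every second edge with a copy of $H_1-uv$, identifying $u$ and $v$ with the ends of that edge. Then $W$ is 2-connected and subcubic, and it contains a subdivision of $H_1$. It is planar if $H$ is.

Let $Q$ be a non-bipartite block of $G$. We claim that no subdivision of $W$ in $Q$ is bipartite. This proves the first assertion by Lemma 2, since every subcubic minor is a topological minor. It proves the second by Theorem 4(a).

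Suppose that $W'\subseteq Q$ is a bipartite subdivision of $W$. If $H$ is bipartite, then $H\preceq W'$, a contradiction. Otherwise take the path $P$ given by Theorem 4(b), with ends $x$ and $y$. A cycle of $W'\cup P$ is odd exactly when it contains $P$.

One of the three subdivided copies of $H_1-uv$, say $K$, contains neither $x$ nor $y$. Replacing $K$ in $W'$ by the edge $uv$ gives a 2-connected graph. By Menger's theorem it has two vertex-disjoint paths from $\{x,y\}$ to $\{u,v\}$, and these do not use the edge $uv$. Together with $P$ they form a $u$–$v$ path $P'$ that meets $K$ only in $u$ and $v$.

Now $K\cup P'$ is a subdivision of $H_1$ whose odd cycles are exactly the cycles through $P'$. The subdivision of $H$ inside it preserves parities. So $H\preceq G$, a contradiction. ∎

### 6.3. Excluding a subcubic graph

**Lemma 8.** *Fix a subcubic graph $H$. Given $\delta>0$ and a graph $G$ with $H\not\preceq G$, one can find in time $f(\delta)n^{O(1)}$ a set $X$ of at most $\delta n$ vertices such that $\operatorname{otw}(G-X)$ is bounded in terms of $H$ and $\delta$.*

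*Proof.* Let $\ell=|V(H)|$ and $s=\lceil16\ell/\delta\rceil$. By Lemma 1, $G$ has no odd $K_\ell$ minor. Call a non-bipartite block $Q$ *reducible* if there is a set $Z\subseteq V(Q)$ with $|Z|<8\ell$ such that $Q-Z$ has a bipartite block with more than $s$ vertices.

First, while the current graph has a reducible block, find a corresponding set $Z$ by exhaustive search and delete it. To count the steps, let

$$\Phi=\sum_Q\big(|V(Q)|-1\big),$$

where $Q$ ranges over the non-bipartite blocks of the current graph. In any nonempty graph, the corresponding sum over all blocks is less than the number of vertices. So initially $\Phi\le n$, and breaking a block into smaller blocks never increases its contribution. Each step lowers $\Phi$ by at least $s$, because the large bipartite block is no longer counted. This phase therefore deletes at most $8\ell n/s\le\delta n/2$ vertices.

Let $h$ be given by Lemma 2 for $r=s+12\ell$. We claim that every remaining non-bipartite block $Q$ is $K_h$-minor-free. Otherwise $Q$ has a bipartite model of $K_r$. Apply Theorem 4(d) to $12\ell$ of its trees. We obtain a set $Z$ and a bipartite block $B$ of $Q-Z$ that meets at least two trees disjoint from $Z$.

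More than $s$ trees of the whole model avoid $Z$. They are disjoint and pairwise adjacent, so by the Helly property in the block tree, some block $B'$ of $Q-Z$ meets them all. Two disjoint trees cannot both meet two distinct blocks, since both would contain a cut vertex separating these blocks. Hence $B=B'$, and $B$ has more than $s$ vertices. So $Q$ is reducible, a contradiction.

Second, apply Theorem 4(c) to each remaining non-bipartite block $Q$. We delete at most $\delta|V(Q)|/4\le\delta(|V(Q)|-1)/2$ of its vertices, leaving pieces of bounded order. This phase deletes at most $\delta\Phi/2\le\delta n/2$ vertices. Afterwards every non-bipartite block has bounded order, and hence bounded treewidth. ∎

### 6.4. Proofs of the main theorems

*Proof of Theorem 1.* All negative entries of Table 1 follow from Theorem 5.

For the algorithms, first apply Lemma 3. The graph stays in $\mathcal G$ and now has $n\le6\nu_2$ vertices. Theorem 6 gives the bound $2^{O(\nu_2)}n^{O(1)}$ in every case.

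If some $H\in\mathcal P$ lies outside $\mathcal G$, then $H\not\preceq G$ for all $G\in\mathcal G$. By Lemma 7, $\operatorname{otw}$ is bounded on $\mathcal G$, so Theorem 6 gives a polynomial algorithm.

If some $H\in\mathcal N$ lies outside $\mathcal G$, then Lemma 7 and Theorem 4(c) give $\operatorname{otw}(G)=O(\sqrt n)=O(\sqrt{\nu_2})$. Theorem 6 gives the running time in Case II.

In Cases II and III, some subcubic graph lies outside $\mathcal G$. Apply Lemma 8 with $\delta=\varepsilon/12$, and solve $G-X$ exactly by Theorem 6. Deleting a vertex removes at most two edges from a solution. Hence

$$\nu_2(G-X)\ge\nu_2(G)-2\delta n\ge(1-\varepsilon)\nu_2(G).\qquad∎$$

*Proof of Theorem 2.* The algorithm is given by Theorem 6. If $p$ is bounded on $\mathcal P$, Theorem 5(a) gives paraNP-hardness.

Otherwise, for each $c$ we can find by enumeration a graph $H_c\in\mathcal P$ with $p(H_c)>c$. If $p(G)\le c$, then $H_c\not\preceq G$. Lemma 7 now bounds $\operatorname{otw}(G)$ by a computable function of $c$. ∎

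## 7. Two related problems

We first allow more time slots. The case $k=2$ of Theorem 3 is Theorem 5(a). Since planarity is not required for larger $k$, a shorter reduction suffices.

*Proof of Theorem 3 for $k\ge3$.* Given a loopless digraph $D$ and distinct vertices $s,r,t$, it is NP-complete to decide whether some directed $s$–$t$ path contains $r$ [10]. Delete the arcs entering $s$ and those leaving $t$. We may assume that $s$ and $r$ have outgoing arcs, and that $r$ and $t$ have incoming arcs.

A *link* between vertices $x$ and $y$ consists of $k-1$ disjoint copies of $K_{k,k}$ minus an edge $ab$, each attached by edges $xa$ and $by$. In a $k$-edge-coloring of the link, every color covers all $2k$ vertices of each copy. By parity, $xa$ and $by$ have the same color. So $x$ and $y$ miss the same single color within the link. Any color can be the missing one.

Build $G$ with two vertices $x^-,x^+$ for each $x\in V(D)$, and three more vertices $r_1,z,r_2$. Link $x^-$ to $x^+$ for each $x\ne r$. Link $r^-$ to $r_1$, and $r_2$ to $r^+$. Add the following *thin* edges:

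- $x^+y^-$ for each arc $xy$;
- $x^+x^-$ for each $x\notin\{s,r,t\}$;
- $r_1z$ and $zr_2$.

The graph $G-r_1z$ is bipartite, with $r_1$, $z$ and all vertices $x^+$ in one class $A$.

Let $\beta=\frac12\sum_v\min\{k,d_G(v)\}$. A subgraph of maximum degree at most $k$ has $\beta$ edges exactly when it contains all links, both edges at $z$, and exactly one thin edge at each vertex $x^\pm$ other than $s^-$ and $t^+$. The selected arcs of $D$ then form an $s$–$t$ path and some directed cycles, all vertex-disjoint. One of them contains $r$.

In a $k$-edge-coloring of such a subgraph, thin edges at the two ends of a link have the same color. If $r$ lies on a cycle, this forces $r_1z$ and $zr_2$ to have the same color, which is impossible.

Conversely, given an $s$–$t$ path through $r$, select its arcs, and select $x^+x^-$ for each vertex $x$ outside it. Give color 2 to the thin edges that follow $z$ along the path, and color 1 to the other selected thin edges. Color each link with the remaining $k-1$ colors.

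Thus $\nu_k(G)=\beta$ exactly when the required path exists. Finally, apply Lemma 4 with the vertex cover $A$ and $M=\emptyset$. ∎

The second problem forbids colors at specified vertices. It is solvable in linear time on forests [1], and is NP-hard on bipartite graphs when the number of such vertices is unbounded [20]. Two vertices are enough.

**Corollary 1.** *Problem 1 is NP-hard on planar bipartite subcubic graphs if one color is forbidden at each of two specified vertices.*

*Proof.* Use the planar layout with the series closure, but also replace the odd wire by two pendant edges, with leaves $u$ and $v$. The graph is bipartite. Allow only color 1 at $u$. At $v$, allow only color 1 if $u$ and $v$ lie in the same class of the bipartition, and only color 2 otherwise. Then no $u$–$v$ path has an admissible coloring.

As in Lemma 6, the subgraphs with $N-2$ edges and maximum degree two correspond to truth assignments. By (1), $u$ and $v$ lie on different paths exactly when the assignment satisfies $\varphi$. In that case the two paths can be colored independently. So an admissible solution with $N-2$ edges exists exactly when $\varphi$ is satisfiable. ∎

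## 8. Conclusion and future work

For two time slots, three families of subcubic graphs determine the complexity of the problem on every parity-closed class. Among computable parity-monotone parameters, the treewidth of the non-bipartite blocks accounts for all tractable cases, unless P = NP.

For $k\ge3$ we have proved hardness, but no classification. The proof of Theorem 6 uses the fact that every nondecreasing function on $\{0,1,2\}$ can be represented by a matching gadget, and this step does not carry over to larger degree bounds.

**Question 1.** For fixed $k\ge3$, on which parity-closed classes can $\nu_k$ be computed in polynomial time?

Our reduction uses vertices of degree two to force edges into the solution, so it does not apply to cubic graphs.

**Question 2.** Is Problem 1 on cubic graphs, or even 3-edge-colorability of cubic graphs, FPT with respect to the odd cycle transversal number?
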